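# A Short Proof of the Dynamic Regret Bound for Online Value Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online Markov decision processes (MDPs) whose rewards and transition probabilities both change over time. Li, Zhong, Qu and Li (2019) proved that their algorithm, Online Value Iterations (OVIs), has dynamic regret at most a constant times the total variation of the environment. We give a short proof of this theorem, for the same algorithm and the same class of MDPs. We group the bias updates so that each group uses a single gain estimate. The error then obeys one linear identity, and the analysis reduces to summing two scalar inequalities. The only outside result we use is that the Bellman equation has a solution. The constants are explicit and involve no Markov chain condition number.

## 1. Introduction

Online MDPs model sequential decisions in a changing environment (Even-Dar et al., 2009). A demanding performance measure is the *dynamic regret*, whose benchmark is the best sequence of policies in hindsight. It has been studied for changing rewards (Li & Li, 2019; Zhao et al., 2022), bandit feedback (Ortner et al., 2019; Cheung et al., 2020) and intermittent observations (Musavi & Ornik, 2026). For changing rewards and transitions under full feedback, Li et al. (2019, Theorem 1) show that the dynamic regret of OVIs is at most linear in the total variation. To our knowledge, theirs is the only proof of this theorem. Its length has two sources.

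Firstly, it compares the bias estimate with the solution of an auxiliary shortest path problem, which moves with both the gain estimate and the environment. It imports the convergence theorem of Bertsekas (1998) for this error, extends that theorem to projected updates, and converts it to an unweighted norm.

Secondly, it needs several perturbation bounds. The optimal gain is handled through stationary distributions and the condition number bound of Meyer (1994). The optimal bias and the auxiliary solution are handled separately.

In this paper, we compare the iterates only with the Bellman solutions, and we record the error just after the *first* update of each time step. All updates between two such records use the same gain estimate. The new bias error is therefore minus the gain error times a bounded positive vector, plus a small remainder. This is identity (13), and it controls both errors at once. The auxiliary problem, the convergence theorem and the stationary distributions are no longer needed.

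The tools we combine are known.

- Writing a difference of Bellman maxima through a randomized policy is a device from linear-system analyses of value iteration and Q-learning (Goyal & Grand-Clément, 2023; Lee, 2026).
- That return times determine a safe gain stepsize is due to Bertsekas (1998). A gain recursion like (15) appears in Haque & Borkar (2022).
- Bounding the gain error by a Bellman residual is classical (Odoni, 1969). Ortner et al. (2019) bound the drift of the gain without condition numbers.
- Telescoping the bias along a trajectory is standard (Jaksch et al., 2010). Reducing the regret to a tracking error follows Li et al. (2019).
- The final summation is a small-gain argument (Zames, 1966).

Our contribution is the regrouping of the updates and the short proof it allows.

### 1.1. Notations

We write $\|x\|$ for the infinity norm of a vector and $\|L\|$ for the largest absolute row sum of a matrix. For rewards and transitions, $\|r\|_{\max}=\max_{i,a}|r(i,a)|$ and $\|\mathcal P\|=\max_a\|P(a)\|$. The all-one vector is $e$, and $\Pi_X$ is the projection onto an interval $X$. Vector inequalities are entrywise. Logarithms are in base 2.

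## 2. Problem Formulation

The states are $S=\{1,\dots,n\}$ and the action set $A$ is finite. An oblivious environment fixes rewards $r_t$ and transition matrices $\mathcal P_t=(P_t(a))_{a\in A}$. No uniform bound on the rewards is assumed. At each time $t=1,\dots,T$,

- the decision maker sees $s_t$ and chooses $a_t$,
- it earns $r_t(s_t,a_t)$ and learns $(r_t,\mathcal P_t)$,
- the state $s_{t+1}$ is drawn from row $s_t$ of $P_t(a_t)$.

A policy assigns a distribution over actions to each state. Let $J_T(\mathcal A)(i)$ be the expected total reward of an algorithm $\mathcal A$ from $s_1=i$. Let $J_T^*(i)$ be the largest expected total reward of any sequence of policies.

**Definition 1 (Dynamic regret).** $\mathcal D_T(\mathcal A)=\|J_T^*-J_T(\mathcal A)\|$.

**Assumption 1.** *Under each $\mathcal P_t$, every policy induces an ergodic chain.*

## 3. The Algorithm

### 3.1. Average-reward MDP and Value Iteration

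Every finite ergodic MDP has a solution to its Bellman equation system (Puterman, 2005, Section 8.4). That is, there are a bias $h_t^*\in\mathbb R^n$ and a gain $g_t^*\in\mathbb R$ with

$$h_t^*(i)+g_t^*=\max_a\big[r_t(i,a)+(P_t(a)h_t^*)(i)\big]\quad\forall i,\qquad h_t^*(\tau)=0, \tag{1}$$

where $\tau$ is a fixed reference state. Let $\tilde P_t(a)$ be $P_t(a)$ with column $\tau$ set to zero. The value iteration of Bertsekas (1998) uses the map

$$F_t(h,g)(i)=\max_a\big[r_t(i,a)-g+(\tilde P_t(a)h)(i)\big]. \tag{2}$$

By (1), $F_t(h_t^*,g_t^*)=h_t^*$.

### 3.2. Online Value Iterations

OVIs starts from an initial MDP $(r_0,\mathcal P_0)$ and values $(h_0,g_0)$, and makes $K$ updates per time step. The theorem concerns the stepsizes $\gamma_t^1=\gamma$ and $\gamma_t^2=\dots=\gamma_t^K=0$. With these, time step $t$ is as follows.

*Step 1.* With $X_t=[-\|r_{t-1}\|_{\max},\|r_{t-1}\|_{\max}]$, compute

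$$\begin{aligned}
h_t^1&=F_{t-1}(h_{t-1},g_{t-1}),\\
g_t&=\Pi_{X_t}\big(g_{t-1}+\gamma h_t^1(\tau)\big),\\
h_t^k&=F_{t-1}(h_t^{k-1},g_t)\quad(2\le k\le K),\qquad h_t=h_t^K.
\end{aligned}\tag{3}$$

*Step 2.* Play an action $a_t$ that maximizes $Q_t(s_t,\cdot)$, where
$$Q_t(i,a)=r_{t-1}(i,a)-g_t+(P_{t-1}(a)h_t)(i).$$

## 4. Regret Analysis

### 4.1. Preliminaries: Some Definitions

Let $\mathcal L(\mathcal P)$ be the set of matrices whose $i$th row, for each $i$, is a convex combination of the $i$th rows of the matrices $\tilde P(a)$. These are the transition matrices of policies with column $\tau$ set to zero. They are nonnegative and have norm at most one.

Fix $\rho\in(0,1]$ and $\alpha\in(0,1)$, and put
$$\eta=\frac n\rho,\qquad H=1+\frac{\eta}{1-\alpha}.$$

**Definition 2 (The class $\mathfrak M(\kappa,\rho,\alpha)$ of Li et al. (2019)).** *An MDP $(r,\mathcal P)$ is in the class if:*

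1. *the chain of its optimal policy has condition number at most $\kappa$;*
2. *from any state and under any policy, $\tau$ is visited within the next $n$ steps with probability at least $\rho$;*
3. *for every reward, the map (2) is an $\alpha$-contraction in $h$ for the norm $\max_i|h(i)|/v(i)$, where the weight $v$ depends on $\mathcal P$ and satisfies $e\le v\le\eta e$.*

The range of $v$ is the one fixed in Proposition 3 of that paper. Appendix D shows that condition 2 always supplies a contraction weight in this range. We never use condition 1.

Apply condition 3 to the vectors $v$ and $0$, with zero reward and gain. This gives $Lv\le\alpha v$ for all $L\in\mathcal L(\mathcal P)$. Hence $L_1\cdots L_ke\le\alpha^kv$, and so

$$\|L_1\cdots L_k\|\le\eta\alpha^k\qquad\text{for all }k\ge0\text{ and }L_1,\dots,L_k\in\mathcal L(\mathcal P). \tag{4}$$

### 4.2. Regret Upper Bound of OVIs

**Theorem 1 (Li et al. (2019), with explicit constants).** *Let*
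$$\bar\gamma=\frac1H,\qquad \delta(\rho,\alpha)=1+\frac{\log\big(16/(\rho^2(1-\alpha))\big)}{\log(1/\alpha)}.$$
*Take any $\tau\in S$, any $\{(r_t,\mathcal P_t)\}_{t=0}^T\subseteq\mathfrak M(\kappa,\rho,\alpha)$, any $0<\gamma\le\bar\gamma$ and any $K\ge\delta(\rho,\alpha)\log n$. If $(h_0,g_0)=(h_0^*,g_0^*)$, then*

$$\mathcal D_T(\mathrm{OVIs})\le\frac{23H}{\gamma}\sum_{t=0}^T\Big(\|r_t-r_{t+1}\|_{\max}+2H\|r_t\|_{\max}\|\mathcal P_t-\mathcal P_{t+1}\|\Big), \tag{5}$$

*where $r_{T+1}=0$ and $\mathcal P_{T+1}=\mathcal P_T$.*

The proof is in Appendices A–C. We first comment on the statement.

**Relation to the original bound.** Li et al. weight the transition variation by $R_t=\max(\|r_t\|_{\max},\|r_{t-1}\|_{\max})$ and allow any constant depending on $\kappa,\rho,\alpha,n,\gamma$. Thus (5) implies their bound and removes the dependence on $\kappa$.

**Choice of $K$.** As in the original, $K$ is logarithmic in $n$ and does not depend on $\gamma$. The original statement leaves $\delta$ unspecified. Its proof gives a smaller threshold than ours, of the same order in $n$.

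**The initial MDP.** We state explicitly that $(r_0,\mathcal P_0)$ is in the class. The original proof also uses this, in its Corollary 2 at $t=1$. Appendix D shows that the bound fails for unrestricted initial MDPs.

## 5. Conclusion

We have proved the dynamic regret bound of OVIs directly from the Bellman equation and the product bound (4). The main step is to group the updates by the gain estimate they use. The lower bound of Li et al. (2019) and their corollary for fixed transitions are separate results, which we have not treated. A natural next question is whether an equally short argument covers $K=1$ with changing transitions.

# Appendices

## A. Preliminaries: linearization and perturbation

For $1\le t\le T+1$, define

$$\varepsilon_t=\|r_t-r_{t-1}\|_{\max}+2H\|r_{t-1}\|_{\max}\|\mathcal P_t-\mathcal P_{t-1}\|,\qquad V=\sum_{t=1}^{T+1}\varepsilon_t. \tag{6}$$

Then $V$ is the sum in (5), and $\varepsilon_{T+1}=\|r_T\|_{\max}$. The next two lemmas hold for $0\le t\le T$ and are proved in Appendix C.

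**Lemma 1 (Linearization).** *For any $(h,g)$ and $(h',g')$, there is $L\in\mathcal L(\mathcal P_t)$ with*
$$F_t(h,g)-F_t(h',g')=L(h-h')-(g-g')e.$$

**Lemma 2 (Approximate solutions).** *If $h(\tau)=0$ and $\|F_t(h,g)-h\|\le\varepsilon$, then $|g_t^*-g|\le\varepsilon$ and $\|h_t^*-h\|\le2H\varepsilon$.*

Taking $(h,g)=(0,0)$ in Lemma 2 gives

$$|g_t^*|\le\|r_t\|_{\max},\qquad\|h_t^*\|\le2H\|r_t\|_{\max}. \tag{7}$$

Consequently, for $1\le t\le T$ and all $i,a$,

$$\big|r_t(i,a)-r_{t-1}(i,a)+\big((P_t(a)-P_{t-1}(a))h_{t-1}^*\big)(i)\big|\le\varepsilon_t. \tag{8}$$

So $\|F_t(h_{t-1}^*,g_{t-1}^*)-h_{t-1}^*\|\le\varepsilon_t$, and a second use of Lemma 2 gives

$$|g_t^*-g_{t-1}^*|\le\varepsilon_t,\qquad\|h_t^*-h_{t-1}^*\|\le2H\varepsilon_t. \tag{9}$$

## B. Proof of Theorem 1

If $n=1$, OVIs maximizes $r_{t-1}$ and loses at most $2\|r_t-r_{t-1}\|_{\max}$ at time $t$, so (5) holds. Assume $n\ge2$. The main step is the following lemma, proved in Appendix B.1.

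**Lemma 3 (Tracking).** $\displaystyle\sum_{t=1}^T\|h_t-h_{t-1}^*\|\le10HV/\gamma$.

**Bound the loss of one action.** Let
$$\Delta_t(i,a)=r_t(i,a)+(P_t(a)h_{t-1}^*)(i)-h_{t-1}^*(i)-g_{t-1}^*,$$
and let $\Delta_t'$ be the same expression with $(r_{t-1},P_{t-1})$ in place of $(r_t,P_t)$. By (8), $|\Delta_t-\Delta_t'|\le\varepsilon_t$. By (1), $\max_a\Delta_t'(i,a)=0$. Up to a term that does not depend on $a$, the function $Q_t(i,a)$ maximized by OVIs is within $\|h_t-h_{t-1}^*\|$ of $\Delta_t'(i,a)$. Therefore

$$\begin{aligned}
\Delta_t(s_t,a_t)&\le\varepsilon_t&&\text{under any policies},\\
\Delta_t(s_t,a_t)&\ge-\varepsilon_t-2\|h_t-h_{t-1}^*\|&&\text{under OVIs}.
\end{aligned}\tag{10}$$

**Sum along a trajectory.** Under any policies, $(P_t(a_t)h_{t-1}^*)(s_t)$ is the conditional mean of $h_{t-1}^*(s_{t+1})$. Hence
$$\mathbb E\sum_{t=1}^Tr_t(s_t,a_t)=h_0^*(s_1)+\sum_{t=1}^Tg_{t-1}^*+\mathbb E\sum_{t=1}^T\Delta_t(s_t,a_t)+\mathbb E\Big[\sum_{t=1}^T(h_t^*-h_{t-1}^*)(s_{t+1})-h_T^*(s_{T+1})\Big].$$
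The first two terms do not depend on the policies. By (7) and (9), the last term has absolute value at most $2HV$. Subtract the identity for OVIs from the identity for the optimal policies. By (10) and Lemma 3, for every initial state $i$,
$$0\le J_T^*(i)-J_T(\mathrm{OVIs})(i)\le2V+\frac{20HV}{\gamma}+4HV\le\frac{23HV}{\gamma}.$$
The last step uses $1/\gamma\ge H\ge2$. ∎

### B.1. Proof of Lemma 3

Put $\beta=\eta\alpha^{K-1}$. Since $\log n\ge1$, the condition on $K$ gives
$$\alpha^{K-1}\le\Big(\frac{\rho^2(1-\alpha)}{16}\Big)^{\log n}\le\frac{1-\alpha}{4\eta^2}.$$
Also $H+1\le2\eta/(1-\alpha)$, so

$$(H+1)\beta\le\tfrac12. \tag{11}$$

Record the errors just after the first update of time step $t$:
$$u_t=h_t^1-h_{t-1}^*,\qquad d_t=g_t-g_{t-1}^*.$$
By the initialization and (7), $u_1=0$ and $d_1=0$.

**Step 1: an identity for the bias error.** The $K$ updates that lead from $h_t^1$ to $h_{t+1}^1$ all use the gain $g_t$. For the first $K-1$ of them, Lemma 1 gives
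$$h_t^k-h_{t-1}^*=L_k(h_t^{k-1}-h_{t-1}^*)-d_te,\qquad L_k\in\mathcal L(\mathcal P_{t-1}).$$
Unroll this recursion, with $B_t=L_K\cdots L_2$ and $w_t=\sum_{k=2}^KL_K\cdots L_{k+1}e$. By (4),

$$h_t-h_{t-1}^*=B_tu_t-d_tw_t,\qquad\|B_t\|\le\beta,\qquad0\le w_t\le(H-1)e. \tag{12}$$

For $t<T$, the remaining update gives $u_{t+1}=L(h_t-h_t^*)-(g_t-g_t^*)e$ for some $L\in\mathcal L(\mathcal P_t)$. Substituting (12),

$$u_{t+1}=-d_t\,(e+Lw_t)+z_t, \tag{13}$$

where $z_t=LB_tu_t+L(h_{t-1}^*-h_t^*)+(g_t^*-g_{t-1}^*)e$. Every entry of $e+Lw_t$ lies in $[1,H]$. By (9), $\|z_t\|\le\beta\|u_t\|+3H\varepsilon_t$.

**Step 2: two scalar inequalities.** Taking norms in (13),

$$\|u_{t+1}\|\le H|d_t|+\beta\|u_t\|+3H\varepsilon_t. \tag{14}$$

By (7), $g_t^*\in X_{t+1}$, so the projection in (3) cannot increase the distance to $g_t^*$. Also $h_{t+1}^1(\tau)=u_{t+1}(\tau)$. Using (9), then row $\tau$ of (13) and $\gamma H\le1$, we get

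$$|d_{t+1}|\le|d_t+\gamma u_{t+1}(\tau)|+\varepsilon_t\le(1-\gamma)|d_t|+\gamma\beta\|u_t\|+4\varepsilon_t. \tag{15}$$

**Step 3: summation.** Let $U=\sum_{t=1}^T\|u_t\|$, $D=\sum_{t=1}^T|d_t|$ and $Z=HD+\beta U$. By (12), the sum in the lemma is at most $Z$. Summing (14) and (15) over $t<T$ gives
$$U\le Z+3HV,\qquad D\le\beta U+4V/\gamma.$$
Together with (11), these yield
$$Z\le(H+1)\beta U+\frac{4HV}{\gamma}\le\frac{Z+3HV}{2}+\frac{4HV}{\gamma}.$$
Hence $Z\le3HV+8HV/\gamma\le10HV/\gamma$, because $\gamma\le1/2$. ∎

## C. Proofs of results in Appendix A

### C.1. Proof of Lemma 1

Fix $i$. Let $a$ and $a'$ attain the maxima in $F_t(h,g)(i)$ and $F_t(h',g')(i)$, respectively. Then
$$\big(\tilde P_t(a')(h-h')\big)(i)\le F_t(h,g)(i)-F_t(h',g')(i)+g-g'\le\big(\tilde P_t(a)(h-h')\big)(i).$$
The middle term is thus a convex combination of the outer two. Let row $i$ of $L$ be the same combination of the $i$th rows of $\tilde P_t(a')$ and $\tilde P_t(a)$. ∎

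### C.2. Proof of Lemma 2

Let $\xi=F_t(h,g)-h$. By Lemma 1, $h_t^*-h=L(h_t^*-h)-(g_t^*-g)e+\xi$ for some $L\in\mathcal L(\mathcal P_t)$. Hence
$$h_t^*-h=N\big(\xi-(g_t^*-g)e\big),\qquad N=\sum_{k\ge0}L^k.$$
By (4), the series converges, and $N$ is nonnegative with row sums in $[1,H]$. The left side vanishes at $\tau$, so $g_t^*-g$ is a weighted average of the entries of $\xi$. This gives $|g_t^*-g|\le\varepsilon$, and then $\|h_t^*-h\|\le2H\varepsilon$. ∎

## D. Supplemental remarks on the hypotheses

This appendix is not used in the proof.

**The range of the weight.** We recall the standard construction (Bertsekas, 2012). Condition 2 of Definition 2 says that $L^ne\le(1-\rho)e$ for all $L\in\mathcal L(\mathcal P)$. So $v_L=(I-L)^{-1}e=\sum_kL^ke$ lies between $e$ and $\eta e$. Choose $L$ in the compact set $\mathcal L(\mathcal P)$ to maximize $e^\top v_L$, and put $v=v_L$.

Suppose that $(e+L'v)(i)>v(i)$ for some $L'\in\mathcal L(\mathcal P)$ and some $i$. Let $L''$ be $L$ with row $i$ taken from $L'$. Then $v_{L''}-v=(I-L'')^{-1}(e+L''v-v)$ is nonnegative and nonzero, which contradicts the choice of $L$. Hence $L'v\le v-e\le(1-1/\|v\|)v$ for all $L'$. By Lemma 1, the map (2) is a contraction for this weight.

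**The initial MDP cannot be arbitrary.** Take $S=\{1,2\}$, $\tau=1$ and $A=\{a,b\}$. Let $\mathcal P_0$ switch states with probability $\theta$, and let $r_0$ pay 1 in state 2 and 0 in state 1. Then $h_0(2)=1/(2\theta)$.

For $t\ge1$, use one fixed MDP. The probability that the next state is 2 equals $3/4$ from state 2, $1/2$ from $(1,a)$ and $1/4$ from $(1,b)$. The only nonzero reward is $r_t(1,b)=1$. The total variation is then bounded uniformly in $T$ and $\theta$.

Since $|g_t|\le1$, an update $h\mapsto h'$ in this MDP has $h'(2)\ge\frac34h(2)-1$. When $h(2)\ge4$, it also has $h'(2)-h'(1)=h(2)/4$. For fixed $T$ and $K$ and small enough $\theta$, OVIs therefore plays $a$ in state 1 at all times $2\le t\le T$, and earns at most 1 in total. Always playing $b$ earns at least $T/4$ in expectation from state 1.
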